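# On the Number of Inequivalent Linear Functions Composing a Shallow Neural Network: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Takai, Sannai and Cordonnier proposed to measure a ReLU network by the number $c^\sim$ of its linear pieces up to Euclidean transformations. Symmetry can make this number much smaller than the number $c^\#$ of linear regions. We determine how much smaller it can be. Consider a network on $\mathbb R^n$, $n\ge4$, with one hidden layer of $N$ effective units, whose weight vectors span $\mathbb R^n$, are pairwise non-parallel, and do not split into two orthogonal groups. We prove that
$$c^\sim\ \ge\ c_n\max\{N,\sqrt{c^\#}\},$$
where $c_n>0$ depends only on $n$. No genericity is assumed, and both bounds are attained up to the constant in every such dimension. Thus $c^\sim$ controls the width, the number of regions and the capacity of these networks. We extend the result to the remaining shallow networks, with the necessary exception of those containing a planar fan. With two hidden layers no such bound exists.

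## 1 Introduction

A network with rectified linear units (ReLU) computes a piecewise linear function. The number $c^\#$ of its linear regions is a standard proxy for its expressive power (Pascanu et al., 2013; Montúfar et al., 2014). This count treats copies of one piece as different. Takai, Sannai and Cordonnier (2021) therefore identified pieces that differ by a Euclidean transformation, and counted the classes. Their measure $c^\sim$ equals $c^\#$ for suitably perturbed fully connected shallow networks. It is much smaller for the permutation-invariant model of Zaheer et al. (2017), where it is bounded by the number of orbits of regions (Kamiya et al., 2012).

These results say that a symmetric network has small $c^\sim$. A measure of complexity also needs the converse: *if $c^\sim$ is small, must the network be simple?* Perturbation cannot answer this, because the networks in question are not generic. Counting orbits cannot either, because a transformation matching two pieces need not respect any other piece.

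Our main result answers the question for shallow networks (Theorem 1). Suppose that the network bends along $N$ hyperplanes, at most $\nu$ of them in any one direction. Apart from low-dimensional exceptions that we describe explicitly,
$$c^\#\le C_n\,\nu^n\,(c^\sim)^2\qquad\text{and}\qquad N\le C_n\,\nu\,c^\sim .$$
None of the exponents can be lowered (Example 2 and Theorem 2). In fixed dimension and without parallel units, no weight sharing and no accidental congruence can reduce the count below the order of its square root. Section 4 shows that a second hidden layer removes this restriction.

Geometrically, the theorem bounds from below the number of non-congruent cells of a hyperplane arrangement. The closest earlier work concerns a single congruence class. Klivans and Swartz (2011) asked whether a central arrangement with congruent cells must come from a reflection group. Ehrenborg, Klivans and Reading (2016) proved this in dimension three, and the recent preprint *Characterizations of Coxeter arrangements* proves it in every dimension. We know of no earlier bound on the size of an arrangement with two or more classes.

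Bounding the copies of each cell separately would lead to the Erdős–Purdy problem on congruent simplices (see Agarwal and Sharir, 2002). We study a random cell instead. Using a theorem of Lund (2018), we select walls of this cell that are nearly independent and carry nearly all of its entropy. We show that each selected wall can almost be recovered from its angles with other walls. Since each angle is shared by only two walls, the angles carry at least half of the entropy. This is the source of the square root.

## 2 Preliminaries and background

### 2.1 Linear regions and linear functions

Let $f\colon K\to\mathbb R^{n'}$ be continuous and piecewise linear, where $K\subset\mathbb R^n$. A *linear region* of $f$ is the closure of a maximal connected open set on which $f$ is affine. We write $c^\#(f)$ for the number of linear regions.

**Definition 1** (Takai et al., 2021). Two linear regions $D,D'$ are *equivalent* if a Euclidean transformation $\phi$ satisfies $\phi(D)=D'$ and $f=f\circ\phi$ on $D$. The number of equivalence classes is denoted by $c^\sim(f)$.

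A network is *shallow* if it has one hidden layer. Using $\mathrm{ReLU}(t)=(t+|t|)/2$ and collecting terms, we can write it as
$$f(p)=f_0(p)+\sum_{j=1}^N v_j\,|\langle a_j,p\rangle+\beta_j| .$$
Here $f_0$ is affine, each $v_j\in\mathbb R^{n'}$ is nonzero, and the hyperplanes $\langle a_j,p\rangle+\beta_j=0$ are distinct. They form the *arrangement* $\mathcal A$ of $f$. Every shallow network computing $f$ has at least $N$ hidden units, and for scalar output $N+2$ units suffice.

### 2.2 Hyperplane arrangements

We always assume that the normals of $\mathcal A$ span $\mathbb R^n$; otherwise one works in their span. The closed cells of $\mathcal A$ are its *chambers*, and $R$ denotes their number. A *wall* of a chamber is a hyperplane spanned by one of its facets. The nonempty faces of the chambers are the *faces* of $\mathcal A$, and each of them contains a vertex. Let $\nu$ be the largest number of mutually parallel hyperplanes. The arrangement is *central* if all its hyperplanes have a common point.

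Join two hyperplanes if their normals are not orthogonal. We call $\mathcal A$ *indecomposable* if this graph is connected. In general, the connected components are the *summands* of $\mathcal A$. Each summand is regarded as an arrangement in the span of its normals, and its *dimension* is the dimension of that span. The chambers of $\mathcal A$ are the orthogonal products of the chambers of its summands.

The domain $K$ is *admissible* if it is $\mathbb R^n$, or a ball or cube containing all vertices of $\mathcal A$ in its interior. The derivative of $f$ jumps across every facet. Hence the linear regions of $f$ on an admissible $K$ are the sets $D\cap K$ with $D$ a chamber, and $c^\#(f)=R$.

**Definition 2.** The *angle type* of a chamber is the set of inward unit normals of its facets, up to orthogonal transformations. Let $s_m(\mathcal A)$ be the number of angle types among the chambers with at most $m$ facets.

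Logarithms are to base $2$. Constants implied by $O(\cdot)$ depend only on $n$.

## 3 A square-root law for the number of equivalence classes

### 3.1 Examples with few equivalence classes

The following examples explain the hypotheses of the theorem. The domain is the whole space except in Example 3.

**Example 1** (planar fans). Let $u_j=(\cos\frac{\pi j}M,\sin\frac{\pi j}M)$ and $f(p)=\sum_{j=1}^M|\langle u_j,p\rangle|$. A dihedral group preserves $f$ and is transitive on its regions. Thus $c^\#(f)=2M$ and $c^\sim(f)=1$. Central summands of dimension two must therefore be excluded.

**Example 2** (parallel units). Let $\sigma\colon\mathbb R\to\mathbb R$ have alternating slopes $\pm1$ and breakpoints $1,\dots,\nu$. Its bounded pieces are all equivalent. So $f(p)=\sum_i\sigma(p_i)$ has $c^\sim(f)\le3^n$, while $c^\#(f)=(\nu+1)^n$ and $N=n\nu$. The factors $\nu^n$ and $\nu$ are therefore needed.

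**Example 3** (small domains). Take distinct unit vectors $u_j$, and take $b<1$ close to $1$. On the unit ball, $\sum_j\mathrm{ReLU}(\langle u_j,p\rangle-b)$ is supported on disjoint congruent caps. It has $c^\sim=2$ for any number of units, so a condition on the domain is needed.

**Example 4** (reflection groups). The function $\sum_i|p_i|+\sum_{i<j}(|p_i-p_j|+|p_i+p_j|)$ has $c^\sim=1$ and $c^\#=2^nn!$. The constants must therefore depend on $n$.

### 3.2 Shallow models with arbitrary weights

**Theorem 1.** *Let $f$ be a shallow ReLU network on an admissible domain in $\mathbb R^n$. Suppose that its arrangement has no central summand of dimension two. Let $t$ be the number of its central summands of dimension three, and put $L=\log(2c^\sim(f))$. Then*
$$c^\#(f)\le C_n\,\nu^n\,c^\sim(f)^2\,L^{2t},\qquad N\le C_n\,\nu\,c^\sim(f)\,L^{\min\{t,1\}},$$
*where $C_n$ depends only on $n$.*

For an indecomposable arrangement in dimension $n\ge4$, the hypothesis holds and $t=0$. The theorem follows from a geometric statement proved in Appendix A.

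**Proposition 1.** *For each $n$ there are $m$ and $c>0$ with the following property. Let $\mathcal A$ be an indecomposable arrangement in $\mathbb R^n$. Unless $\mathcal A$ is central and $n\in\{2,3\}$,*
$$s_m(\mathcal A)\ \ge\ c\,\max\Big\{\frac N\nu,\ \sqrt{\frac R{\nu^n}}\Big\}.$$
*If $\mathcal A$ is central and $n=3$, then $s_m(\mathcal A)\ge cN/\log N$.*

*Proof of Theorem 1.* Choose $m$ so that Proposition 1 holds in all dimensions up to $n$. Let $\mathcal A_j$ be the summands of $\mathcal A$, and put $\tau_j=s_m(\mathcal A_j)\ge1$.

A product of chambers with at most $m$ facets each has at most $nm$ facets. The angle types of the factors are determined by the angle type of the product and an assignment of its normals to the summands. Hence $\prod_j\tau_j\le n^{nm}s_{nm}(\mathcal A)$.

If a chamber $D$ has at most $nm$ facets, then $D\cap K$ has at most $nm+2n$ facets. Every facet of $D$ contains a vertex, and that vertex is interior to $K$. So the facet normals of $D$ form a subset of those of $D\cap K$. It follows that $s_{nm}(\mathcal A)\le2^{nm+2n}c^\sim(f)$, and therefore
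$$\prod_j\tau_j=O(c^\sim(f)).$$

Consider a summand of dimension $n_j$ with $R_j$ chambers. If it is central and $n_j=3$, Proposition 1 gives $|\mathcal A_j|=O(\tau_j\log2\tau_j)=O(\tau_jL)$, and we have $R_j\le|\mathcal A_j|^2$. Otherwise it gives $|\mathcal A_j|=O(\nu\tau_j)$ and $R_j=O(\nu^{n_j}\tau_j^2)$. The theorem now follows from $c^\#(f)=\prod_jR_j$ and $N=\sum_j|\mathcal A_j|$. ∎

The proof uses only the directions of facets. The theorem thus remains true if pieces are also identified under rescaling, or if the values of $f$ are ignored.

### 3.3 Comparison of the measures

Both bounds have the correct order.

**Theorem 2.** *Let $1\le r\le(n-1)/2$, let $d=n-2r$, and let $M\ge3$ be odd. There is a shallow network $f$ on $\mathbb R^n$, with an indecomposable arrangement, $\nu=1$ and $N=rM+d$, such that*
$$c^\#(f)=2^d\Big(1+\frac{M(M+1)}2\Big)^r,\qquad c^\sim(f)\le2^d\Big(\frac{M+3}2\Big)^r .$$

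*Proof.* Use coordinates $y_1,\dots,y_r\in\mathbb R^2$ and $z\in\mathbb R^d$. Let $u_1,\dots,u_M$ be the vertices of a regular polygon on the unit circle, and put
$$f=|z_1|+\sum_{l=2}^d|z_l-z_1|+\sum_{a=1}^r\sum_{j=1}^M|\langle u_j,y_a\rangle-z_1| .$$
No two hyperplanes are parallel. None is orthogonal to $\{z_1=0\}$, so the arrangement is indecomposable.

The $M$ lines $\langle u_j,y\rangle=1$ are in general position, so they cut the plane into $1+M(M+1)/2$ cells. A chamber is specified by the $d$ signs of $z_1$ and the $z_l-z_1$, together with the cell containing each $y_a/z_1$. This gives $c^\#(f)$.

Rotating any single $y_a$ through $2\pi/M$ preserves $f$. A convex cell fixed by a nontrivial rotation contains the origin. The planar cells therefore form $1+(M+1)/2$ orbits, which gives the bound on $c^\sim(f)$. ∎

As $M\to\infty$, these networks have $c^\sim=O(\sqrt{c^\#})$, and for $r=1$ they have $c^\sim=O(N)$. So Theorem 1 is sharp up to constants for indecomposable arrangements in every dimension $n\ge4$. For central arrangements in dimension three it is sharp up to the logarithm.

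Theorem 1 also gives $c^\sim$ a statistical meaning.

**Corollary 1.** *Consider the scalar networks on $\mathbb R^n$ that satisfy the hypothesis of Theorem 1 with $t=0$, have at most $\nu$ hyperplanes in each direction, and have $c^\sim\le s$. Each is computed by $O(\nu s)$ hidden units, and the class has pseudo-dimension $O(\nu s\log(2\nu s))$.*

*Proof.* The first claim is the bound on $N$. ReLU networks of fixed depth with $P$ parameters have pseudo-dimension $O(P\log P)$ (Bartlett et al., 2019). ∎

## 4 Deeper models

These conclusions fail as soon as there is a second hidden layer.

**Proposition 2.** *Let $n\ge2$. For every $M\ge1$, some network on $\mathbb R^n$ with two hidden layers has $c^\sim=2$ and $c^\#=2^nM+1$. The networks with two hidden layers and $c^\sim\le2$ have infinite pseudo-dimension.*

*Proof.* Take points $p_1,\dots,p_M$ at mutual distances greater than $2$, and arbitrary orthogonal matrices $T_j$. Put
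$$f(p)=\sum_{j=1}^M\mathrm{ReLU}\big(1-\|T_j(p-p_j)\|_1\big).$$
The terms are supported on disjoint cross-polytopes. Each cross-polytope consists of $2^n$ simplices, and all these simplices are equivalent. The complement is the only other region. By deleting terms we can prescribe the values $0$ or $1$ at the points $p_j$ arbitrarily, while keeping $c^\sim\le2$. ∎

Since the $T_j$ are arbitrary, this example needs neither an orthogonal splitting nor large families of parallel hyperplanes.

## 5 Conclusion

For indecomposable shallow networks without parallel units in a fixed dimension $n\ge4$, the measure $c^\sim$ lies between $c_n\sqrt{c^\#}$ and $c^\#$, and it bounds the width linearly. Rotational symmetry attains the lower end of this range. For deeper networks, $c^\sim$ bounds neither size nor capacity.

Two points remain open. We do not know whether the logarithm is needed for central arrangements in dimension three. We have also not optimized $C_n$, which is at least $2^nn!$ by Example 4.

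## A Proof of Proposition 1

### A.1 Notation and cited results

Write each hyperplane as $\langle\bar x,p\rangle+\beta=0$ with $|\bar x|=1$, fixing the sign arbitrarily. Identify it with the vector $x=(\beta,\bar x)\in\mathbb R^{n+1}$. Let $E$ be the set of these $N$ vectors. No two of them are proportional.

We equip $\mathbb R^{n+1}$ with the semidefinite form $x\cdot y=\langle\bar x,\bar y\rangle$, where the bar deletes the first coordinate. Orthogonality always refers to this form. Its radical is spanned by $o=(1,0,\dots,0)$. A subspace $U$ is *definite* if $o\notin U$. In that case each $y$ has a unique projection $P_Uy\in U$ with $y-P_Uy\perp U$.

A *flat* is a subspace spanned by elements of $E$. The hyperplanes in a flat $X$ have a common point exactly when $X$ is definite. Their intersection then has codimension $\dim X$, and the faces with this affine hull are said to lie *over* $X$. We use two elementary facts.

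- If a chamber has a face over $X$, then its walls that lie in $X$ span $X$.
- If $X\subset Y$ are definite flats, then some face over $X$ contains a face over $Y$.

For $0\le i\le n$, consider families of subspaces of $\mathbb R^{n+1}$, each of dimension at least two, with $\sum_U(\dim U-1)\le i$. Fix such a family $\mathcal U_i$ covering as many elements of $E$ as possible. Let $E_{i+1}$ be the set of uncovered elements. Put $N_i=|E_i|$ and $\Pi_j=N_1\cdots N_j$, with $\Pi_0=1$. Then
$$N=N_1\ge N_2\ge\dots\ge N_{n+1}=0 .$$

**Theorem 3** (Lund, 2018). *There are $B_0,\lambda>0$, depending only on $n$, such that if $N_k\ge B_0$, then there are at least $\lambda\Pi_k$ flats of dimension $k$.*

This is Lund's lower bound on the number of spanned $(k-1)$-flats, applied to $E$ as a set of points in real projective space. In his notation $N_{i+1}=N-g_i$, where $g_i$ is the largest size of a subset of essential dimension at most $i$.

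**Theorem 4** (Haussler, Littlestone and Warmuth, 1994). *If $V\subset\{0,1\}^N$ has VC dimension at most $d$, then the subgraph of the cube induced on $V$ has an orientation with all out-degrees at most $d$.*

**Theorem 5** (Guth and Katz, 2015; for the sphere, Rudnev and Selig, 2016, proof of their Theorem 2). *Among $N\ge2$ pairwise non-parallel unit vectors in $\mathbb R^3$, there are $O(N^3\log N)$ quadruples with $\langle p,p'\rangle=\langle q,q'\rangle$.*

Theorem 5 is used only for central arrangements in dimension three.

### A.2 Two counting lemmas

**Lemma 1.** *(i) Each face can be assigned to a chamber containing it, so that every chamber receives at most $n!$ faces of each dimension.*

*(ii) At most $2nR/m$ chambers have more than $m$ facets.*

*Proof.* In a $d$-dimensional affine space, $d+1$ hyperplanes form fewer than $2^{d+1}$ chambers. So the sign vectors of the chambers of any arrangement in that space have VC dimension at most $d$. Each $(d-1)$-face gives its own edge between two sign vectors. By Theorem 4, the $(d-1)$-faces can be assigned to adjacent chambers, at most $d$ to each.

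Taking $d=n$, we see that $\mathcal A$ has at most $nR$ faces of dimension $n-1$. Each lies in two chambers, which proves (ii).

For (i), take a face of dimension $d-1<n$. Choose a $d$-dimensional intersection $Z$ of hyperplanes containing it, with $Z=\mathbb R^n$ if $d=n$. Apply the assignment above, fixed once for each $Z$, to the arrangement induced on $Z$. A $d$-face determines its affine hull $Z$, so it receives at most $d$ faces in total. Iterating proves (i). ∎

Let $\mathcal U$ consist of the line $\mathbb Ro$ and all members of $\mathcal U_0,\dots,\mathcal U_n$, so that $|\mathcal U|=O(1)$. Call a subspace *free* if it contains no member of $\mathcal U$. Free subspaces are definite. The next lemma is in the spirit of the upper bounds of Lund (2018).

**Lemma 2.** *(i) Any $j$ linearly independent elements of $E$ with free span can be ordered to form a tuple in $E_1\times\dots\times E_j$.*

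*(ii) There are $O(\Pi_0+\dots+\Pi_{k-1})$ non-free flats of dimension $k$.*

*(iii) $R=O(\Pi_0+\dots+\Pi_n)$.*

*Proof.* (i) By freeness, each $U\in\mathcal U_{j-1}$ contains at most $\dim U-1$ of the elements. So at most $j-1$ of them are covered. Put an uncovered element last and use induction.

(ii) Let $Z\neq0$ be the sum of the members of $\mathcal U$ contained in the flat $X$. Choose $j\le k-1$ elements of $E\cap X$ forming a basis of $X$ modulo $Z$. Their span meets $Z$ trivially, so it is free. There are $O(1)$ choices for $Z$, and by (i) at most $\Pi_j$ choices for these elements.

(iii) Every chamber has a full flag of faces. These lie over a chain of flats $0=Y_0\subset\dots\subset Y_n$ with $\dim Y_i=i$. The chain determines the vertex of the flag, and there are two choices for each larger face. Hence $R$ is at most $2^n$ times the number of chains.

Encode a chain one step at a time. If $Y_i=Y_{i-1}+U$ for some $U\in\mathcal U$, record $U$. Otherwise record an element $y_i\in E$ of $Y_i\setminus Y_{i-1}$. The recorded elements are linearly independent.

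Their span is also free. Indeed, suppose that it contains some $U\in\mathcal U$. Let $i$ be the largest index such that $y_i$ occurs in the expansion of a vector of $U$. Then $Y_i=Y_{i-1}+U$, so no element was recorded at step $i$, a contradiction. By (i), there are $O(\Pi_j)$ codes with $j$ recorded elements. ∎

### A.3 Blocks and stray hyperplanes

Let $B\ge\max\{B_0,2\}$ be an integer, to be fixed below in terms of $n$. Suppose first that $N_j<B(N_{j+1}+1)$ for all $1\le j\le n$. Then $N<B^n$, and the proposition holds for $m\ge B^n$ and small $c$.

Otherwise, let $k\le n$ be the largest index with
$$N_k\ge B\,(N_{k+1}+1).\tag{A.1}$$
Put $\Pi=\Pi_k$. By the maximality of $k$ we have $N_{k+1}<B^n$. For $j<k$ we have $\Pi_j\le\Pi/N_k\le\Pi/B$.

Call the members of $\mathcal U_k$ *blocks*, and call the elements of $E_{k+1}$ *stray*. Since $N_{k+1}<N_k$, every block meets $E$ and
$$\sum_{U\in\mathcal U_k}(\dim U-1)=k.\tag{A.2}$$
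A block is *isolated* if it is definite and orthogonal to all other blocks. We distinguish two cases.

**Case I: no isolated block contains $E$.** For each isolated block $U$, some stray element is not orthogonal to $U$. Otherwise $E\cap U$ and $E\setminus U$ would be nonempty and orthogonal, contradicting indecomposability.

Choose a minimal set $S$ of stray elements such that each isolated block is non-orthogonal to some member of $S$. By minimality, each $w\in S$ has an isolated block $U_w$ that is orthogonal to $S\setminus\{w\}$ but not to $w$. The blocks $U_w$ are distinct.

**Case II: an isolated block $U$ contains $E$.** Then $\mathcal A$ is central and $\dim U=n$. Only multiples of $o$ are orthogonal to $U$, so there is no other block, and $k=n-1$. There are no stray elements, and we put $S=\emptyset$. By the hypothesis of the proposition, $n\ge3$.

Each $V\in\mathcal U_{k-1}$ has $\dim V\le k<n$. We can therefore fix a nonzero $z_V\in U$ orthogonal to $U\cap V$.

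### A.4 Selecting tuples of walls

In this subsection, implied constants do not depend on $B$ until $B$ is fixed. By Theorem 3 and Lemma 2(ii), there are at least $\lambda\Pi-O(\Pi/B)$ free flats of dimension $k$. For each such flat $X$ we make three choices.

1. Choose a face over $X$. If $X+\operatorname{span}S$ is definite, choose one that contains a face over $X+\operatorname{span}S$.
2. Let $D(X)$ be the chamber assigned to the chosen face by Lemma 1(i).
3. Choose walls of $D(X)$ that form a basis of $X$. By Lemma 2(i), order them as $\boldsymbol x=(x_1,\dots,x_k)\in E_1\times\dots\times E_k$.

Let $\Omega_0$ be the set of these tuples. By construction, **a tuple in $\Omega_0$ is determined by its span $X$.** For $J\subset\{1,\dots,k\}$, write $X_J$ for the span of the $x_j$ with $j\in J$. Write $\boldsymbol x_{-i}$ for the tuple with $x_i$ deleted, and $X_{-i}$ for its span.

**Lemma 3.** *Fix $J$, and let $z$ be a vector-valued function of $(x_j)_{j\notin J}$. At most $k\Pi/N_k$ tuples in $\Omega_0$ satisfy $0\ne z\in X_J$.*

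*Proof.* For such a tuple, some $x_l$ with $l\in J$ occurs in the expansion of $z$. Then $X=X_{-l}+\mathbb Rz$, and $z$ is a function of $\boldsymbol x_{-l}$. So $l$ and $\boldsymbol x_{-l}$ determine $X$, and hence $\boldsymbol x$. For each $l$ there are at most $\Pi/N_l\le\Pi/N_k$ values of $\boldsymbol x_{-l}$. ∎

Let $\Lambda$ be the following fixed list of $O(N_{k+1}+1)$ vectors:

- $P_Uw$ and $w-P_Uw$, for each isolated block $U$ and each stray $w$;
- one nonzero vector from each nonzero subspace $U'\cap U^\perp$, where $U,U'$ are blocks;
- in Case II, the vectors $z_V$.

We keep only the tuples with the following properties.

- **(P1)** No $x_i$ is stray.
- **(P2)** $X$ contains no nonzero vector of $\Lambda$.
- **(P3)** For every definite block $U$ and every $j$, either $P_Ux_j=0$ or $P_Ux_j\notin X_{-j}$.

At most $kN_{k+1}\Pi/N_k$ tuples violate (P1). For (P2), apply Lemma 3 with $J=\{1,\dots,k\}$ and constant $z$. For (P3), apply it with $J=\{1,\dots,k\}\setminus\{j\}$ and $z=P_Ux_j$. By (A.1), we discard $O(\Pi/B)$ tuples in total.

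Now fix $B=B(n)$ so large that at least $\lambda\Pi/2$ tuples remain. From this point on $N_{k+1}=O(1)$, and Lemma 2(iii) gives
$$R=O(\Pi).\tag{A.3}$$

By Lemma 1, at most $n!\cdot2nR/m$ tuples have a chamber $D(X)$ with more than $m$ facets. Fix $m=m(n)\ge B^n$ so that this number is at most $\lambda\Pi/4$, and discard these tuples as well.

By (P1), each $x_i$ lies in a block. By freeness, a block $U$ contains at most $\dim U-1$ of the $x_i$. Comparing with (A.2), we see that the sets $I_U=\{i:x_i\in U\}$ partition $\{1,\dots,k\}$ and that $|I_U|=\dim U-1$. Thus $X_{I_U}$ is a hyperplane of $U$.

There are $O(1)$ possibilities for the sets $I_U$ and for the set $W$ of stray walls of $D(X)$. Keep the most frequent one. We obtain a set
$$\Omega\subset E_1\times\dots\times E_k,\qquad|\Omega|\ge\delta\Pi,\qquad\delta=\delta(n)>0,\tag{A.4}$$
on which $W$ and all the $I_U$ are constant.

For $\boldsymbol x\in\Omega$, let $\Gamma(\boldsymbol x)$ be the list of the numbers $x_i\cdot x_j$ and $x_i\cdot w$, for $w\in W$. All these vectors are walls of $D(X)$. So an angle type of $D(X)$ allows at most $(2m)^{k+|W|}$ such lists, and
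$$|\Gamma(\Omega)|=O(s_m(\mathcal A)).\tag{A.5}$$

### A.5 Recovering a wall from its angles

**Lemma 4.** *In Case I, let $\boldsymbol x\in\Omega$ and let $U$ be a definite block. Then some $y\in W\cup\{x_j:j\notin I_U\}$ satisfies $P_Uy\notin X_{I_U}$.*

*Proof.* Suppose first that $U$ is not isolated. Let $U'$ be another block that is not orthogonal to $U$. If $X_{I_{U'}}$ were orthogonal to $U$, it would equal the proper subspace $U'\cap U^\perp$ of $U'$, contradicting (P2). So $P_Ux_j\ne0$ for some $j\in I_{U'}$. By (P3), $y=x_j$ works.

It remains to treat isolated blocks. For each isolated $U$, choose a nonzero $\ell_U\in U$ orthogonal to $X_{I_U}$. This vector is orthogonal to all other blocks, and hence to $X$. For any vector $y$,
$$y\cdot\ell_U\ne0\iff P_Uy\notin X_{I_U}.\tag{A.6}$$
In particular, (P2) gives $w\cdot\ell_U\ne0$ for every stray $w$ that is not orthogonal to $U$.

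Put $Y=X+\operatorname{span}S$. Consider a vector $y=\xi+\sum_{w\in S}\gamma_ww$ with $\xi\in X$. The choice of $U_w$ gives $y\cdot\ell_{U_w}=\gamma_w\,(w\cdot\ell_{U_w})$, so
$$y\cdot\ell_{U_w}=0\iff\gamma_w=0.\tag{A.7}$$
If $o\in Y$, then (A.7) gives $o\in X$, which is false. So $Y$ is definite. By the choice of the face in Section A.4, $D(X)$ has a face over $Y$, and its walls in $Y$ span $Y$.

Fix an isolated block $U$. Some member of $S$ is not orthogonal to $\ell_U$. Hence some wall $y\in Y$ of $D(X)$ has $y\cdot\ell_U\ne0$. This wall lies in no block other than $U$.

Suppose that $y\in U$, and expand $y$ as above. By (A.7), $\gamma_w=0$ whenever $U_w\neq U$. Not all coefficients vanish, because $y\cdot\ell_U\ne0$. So exactly one $w\in S$ occurs, and this $w$ lies in $U+X$. The $x_j$ outside $U$ are orthogonal to $U$, and therefore $w-P_Uw\in X$. This vector is nonzero because $w$ is stray, which contradicts (P2).

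Thus $y$ is stray, so $y\in W$. By (A.6) it has the required property. ∎

An *$i$-fiber* is a maximal set of tuples in $\Omega$ that agree in $\boldsymbol x_{-i}$ and in all the numbers $x_i\cdot x_j$ ($j\ne i$) and $x_i\cdot w$ ($w\in W$).

**Lemma 5.** *(i) In Case I, every $i$-fiber has at most $2\nu$ elements.*

*(ii) In Case II, every $i$-fiber has at most $2k$ elements with $x_i\notin E_k$. If $n\ge4$, the $i$-fibers $\Phi$ also satisfy $\sum_\Phi|\Phi|^3=O(\Pi)$.*

*Proof.* We repeatedly use the following fact. In a Euclidean space of dimension $d$, at most two unit vectors have prescribed inner products with $d-1$ independent vectors.

(i) Let $U$ be the block with $i\in I_U$. If $U$ is definite, apply Lemma 4 to one tuple of the fiber. The vectors $P_Uy$ and $x_j$, $j\in I_U\setminus\{i\}$, are $\dim U-1$ independent vectors of $U$. They are constant on the fiber, and so are their products with $x_i$. Hence $x_i$ takes at most two values.

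If $U$ is not definite, its image $\bar U\subset\mathbb R^n$ has dimension $\dim U-1$. The $\dim U-2$ vectors $\bar x_j$, $j\in I_U\setminus\{i\}$, are independent because $X$ is definite. So $\bar x_i$ takes at most two values, and $x_i$ at most $2\nu$.

(ii) If $x_i\notin E_k$, then $x_i$ lies in one of the fewer than $k$ subspaces $V\in\mathcal U_{k-1}$, and then $x_i\cdot z_V=0$. By (P2), $z_V$ and the entries of $\boldsymbol x_{-i}$ are $n-1$ independent vectors of $U$. So each $V$ accounts for at most two values of $x_i$.

For the last claim, note that on a fiber $x_i$ ranges over an affine plane with direction $Q=U\cap X_{-i}^\perp$. Take three distinct tuples in one fiber. Their $i$-th entries are distinct points of a sphere, so they are not collinear, and their differences span $Q$. These three entries therefore determine $X_{-i}=U\cap Q^\perp$. They then determine the spans of the three tuples, and hence the tuples themselves.

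Counting the ordered triples whose $i$-th entries all lie in $E_k$, we get
$$\sum_\Phi\max\{|\Phi|-2k-2,\,0\}^3\ \le\ N_k^3\ \le\ \Pi .$$
The last inequality uses $k=n-1\ge3$. There are at most $\Pi$ fibers, so the claim follows. ∎

### A.6 The entropy estimate

Assume first that we are in Case I, or in Case II with $n\ge4$. Let $\boldsymbol x$ be uniform on $\Omega$, and let $H$ denote Shannon entropy. Split the angles at $x_i$ into two lists:
$$\alpha_i=\big((x_i\cdot x_j)_{j<i},\ (x_i\cdot w)_{w\in W}\big),\qquad\alpha_i'=(x_i\cdot x_j)_{j>i}.$$

Conditioning on $(\alpha_i,\alpha_i',\boldsymbol x_{-i})$ is the same as conditioning on the $i$-fiber $\Phi$ of $\boldsymbol x$. Lemma 5 therefore gives
$$H(x_i\mid\alpha_i,\alpha_i',\boldsymbol x_{-i})=\mathbb E\log|\Phi|\le\log\nu+O(1).$$
In Case II this uses (A.4) and Jensen's inequality, in the form $\mathbb E\log|\Phi|\le\frac12\log\big(\sum_\Phi|\Phi|^3/|\Omega|\big)$.

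On the other hand, (A.4) gives
$$H(x_i\mid\boldsymbol x_{-i})=H(\boldsymbol x)-H(\boldsymbol x_{-i})\ge\log(\delta\Pi)-\log(\Pi/N_i)=\log N_i-O(1).$$
Subtracting the two estimates, we obtain
$$H(\alpha_i,\alpha_i'\mid\boldsymbol x_{-i})\ge\log(N_i/\nu)-O(1).\tag{A.8}$$
For $i=1$ this already gives $H(\Gamma)\ge\log(N/\nu)-O(1)$.

Next we expose the angles in both orders. The lists $\alpha_1,\dots,\alpha_{i-1}$ are functions of $\boldsymbol x_{-i}$, and so are $\alpha'_{i+1},\dots,\alpha'_k$. The chain rule therefore gives
$$H(\Gamma)\ge\sum_iH(\alpha_i\mid\alpha_1,\dots,\alpha_{i-1})\ge\sum_iH(\alpha_i\mid\boldsymbol x_{-i}),$$
$$H(\Gamma)\ge\sum_iH(\alpha'_i\mid\alpha'_{i+1},\dots,\alpha'_k)\ge\sum_iH(\alpha'_i\mid\boldsymbol x_{-i}).$$
Adding these and using subadditivity, (A.8) and (A.3), we find
$$2H(\Gamma)\ \ge\ \log(\Pi/\nu^k)-O(1)\ \ge\ \log(R/\nu^n)-O(1).$$
By (A.5), $H(\Gamma)\le\log s_m(\mathcal A)+O(1)$. This proves both lower bounds on $s_m(\mathcal A)$.

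It remains to treat Case II with $n=3$. Here $k=2$, and $\Gamma$ is determined by $x_1\cdot x_2$.

Suppose that $N_2\le\delta N/2$. At most $N_2^2\le\delta\Pi/2$ tuples have $x_1\in E_2$, so at least $\delta NN_2/2$ tuples have $x_1\notin E_2$. By Lemma 5(ii), each $1$-fiber contains at most four of the latter. There are at most $N_2|\Gamma(\Omega)|$ such fibers, so $|\Gamma(\Omega)|\ge\delta N/8$.

Suppose instead that $N_2>\delta N/2$. Then $|\Omega|\ge\delta^2N^2/2$. The Cauchy–Schwarz inequality and Theorem 5 give
$$|\Omega|^2\le|\Gamma(\Omega)|\cdot O(N^3\log N).$$

In both situations, (A.5) yields $s_m(\mathcal A)\ge cN/\log N$. This completes the proof of Proposition 1. ∎
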